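# A Square Law for Faithfulness and the Optimal Accuracy of Constraint Based Causal Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraint-based methods read a weak dependence as a missing connection. We determine how far this reading can be trusted in linear Gaussian systems with hidden variables. Suppose that two numbers per observed variable, its gain and its noise variance, are not fine-tuned. The graph, the number of hidden variables and all other parameters may be chosen by an adversary. We prove that, with high probability, every partial correlation is at least a constant times the *square* of the strength of the strongest connection behind it. The exponent is sharp. This law gives finite-sample reliabilities that hold simultaneously for all causal statements, without a faithfulness assumption or a specific prior over graphs. The inference is also complete. It confirms every causal relation that an independence oracle can identify, and it confines absent effects and effects given by a smooth identification formula to intervals of width $O(n^{-1/4})$. No valid method has a better rate in general. Finally, on random benchmark models with hidden confounders, the smallest possible probability of returning a wrong equivalence class is $n^{-1/4+o(1)}$, and FCI attains it.

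## 1 Introduction: Reliable Causal Conclusions

A causal system can be described by a directed acyclic graph (DAG) of which only some nodes are observed. Algorithms such as FCI (Spirtes et al., 2000; Zhang, 2008) use the independencies among the observed variables to conclude that some causal relations are present and others absent. Sometimes the size of an effect follows as well (Perković et al., 2018).

These conclusions rest on **faithfulness**: variables that are connected in the graph are dependent. A finite sample, however, can only show that a dependence is *small*. What is needed is a reason why a small dependence should mean a weak connection.

We first recall some terminology. Hidden variables are summarized by a mixed graph with edges $u\to v$ and $u\leftrightarrow v$ and no directed cycles. A pair of nodes may have both kinds of edge. An interior node of a path or walk is a *collider* if both its edges point into it. Nodes $x,y\notin W$ are *m-connected* given $W$ if they are joined by a path on which every non-collider is outside $W$, and every collider is in $W$ or has a descendant in $W$. Otherwise they are *m-separated*. In a linear model, m-separation implies that the partial correlation $\rho_{xy\cdot W}$ vanishes (the *Markov property*; Koster, 1999; Richardson, 2003). Graphs with the same m-separations share a *partial ancestral graph* (PAG), which FCI returns when all its tests are answered correctly.

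**Approaches to reliability**

The **Bayesian approach** of Claassen and Heskes (2012) scores small subsets of variables under a prior over structures, and processes the resulting causal statements from most to least reliable. Their paper closes with two questions. Can all inferred statements, including derived ones, be given a principled reliability? And how far are current methods from the best possible accuracy? Bucur et al. (2017) allow for weak edges through one particular prior, and Silva and Evans (2016) through bounds supplied by the user.

**Worst-case guarantees** are impossible under faithfulness alone (Robins et al., 2003; see also Cornia and Mooij, 2014). They can be restored by assuming that nonzero partial correlations are bounded away from zero (*strong faithfulness*; Zhang and Spirtes, 2003), or by assuming bounds in terms of edge coefficients (Spirtes and Zhang, 2014). Recent results on honest intervals (Zhao, 2026) and false discoveries (Jahn et al., 2026) also assume a form of faithfulness, and exclude hidden confounders.

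**Volume calculations** measure how often strong faithfulness fails in a *fixed* DAG whose coefficients are *all* random (Uhler et al., 2013; Lin et al., 2014). They give no bound that is uniform over an unknown hidden structure, where connections may be arbitrarily weak.

We derive such a bound, and use it to address both questions for linear Gaussian systems.

## 2 Faithfulness from Two Parameters per Variable

A *system* consists of a finite DAG on $K\ge2$ observed nodes $\mathbf V$ and any number of hidden nodes, with equations

$$X_v=g_v\sum_{u\in \mathrm{pa}(v)}b_{vu}X_u+\varepsilon_v .$$

The noise terms are independent centered Gaussians with variances $\omega_v$. For observed $v$, the *gain* $g_v$ and the variance $\omega_v$ are positive. For hidden $v$ we take $g_v=1$ and allow $\omega_v=0$. Write $\sigma_v^2=\operatorname{Var}X_v$.

▶ The idea is to work with all priors at once, asking only that none of them fixes the gain or the variance of an observed variable with high relative precision.

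**Definition 1 (Diffuse prior).** Let $\kappa\ge1$. A probability distribution over systems is **$\kappa$-diffuse** if for every $v\in\mathbf V$:

1. given the graph and all parameters except $g_v$, the variable $\log g_v$ has density at most $\kappa$;
2. given the graph and all parameters except $\omega_v$, the variable $\log\sigma_v^2$ has density at most $\kappa$.

For instance, let an adversary fix everything else, and then draw these $2K$ numbers independently and uniformly from $[\frac12,\frac32]$. If the observed variances never exceed $\kappa\ge\frac32$, the prior is $\kappa$-diffuse. This is the viewpoint of smoothed analysis (Spielman and Teng, 2004), applied to the notion of stability of Pearl and Verma (1991).

A diffuse prior stays diffuse when more variables are hidden. The consistency across subset sizes that Claassen and Heskes require of their prior is therefore automatic.

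Eliminating the hidden variables gives $X=BX+\xi$ on $\mathbf V$, with $\operatorname{Cov}\xi=\Psi$ and

$$B_{vu}=g_vB^\circ_{vu},\qquad \Psi_{uv}=g_ug_v\Phi_{uv}+\mathbb 1[u=v]\,\omega_v. \tag{1}$$

The matrices $B^\circ$ and $\Phi$ do not involve the gains or noise variances of $\mathbf V$.

Let $\Theta$ be the set of all *models* $\theta=(B,\Psi)$ with $B$ acyclic and $\Psi$ positive definite. The total effect of $u$ on $v$ is $T_{vu}$, where $T=(I-B)^{-1}$, and the covariance matrix is $\Sigma(\theta)=T\Psi T^{\top}$. The graph $\mathcal G(\theta)$ consists of the edges with nonzero standardized *weight*

$$\lambda_{u\to v}=B_{vu}\sigma_u/\sigma_v,\qquad \lambda_{u\leftrightarrow v}=\Psi_{uv}/(\sigma_u\sigma_v).$$

**Definition 2 (Strength).** The **strength** of the connection between $x$ and $y$ given $W$ is

$$s_{xy\cdot W}=\max_F\ \prod_{e\in F}\min(1,|\lambda_e|).$$

Here $F$ ranges over the sets of edges of $\mathcal G(\theta)$ for which $x,y$ are m-connected given $W$ in $(\mathbf V,F)$. The strength is $0$ if there is no such set.

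**Theorem 1 (Square law).** For $0<\alpha\le1$, put

$$t=\frac{\alpha}{21\kappa K^34^K},\qquad c=t^{8K^3}.$$

Let $\Theta_\alpha$ be the set of models in which all $|\lambda_e|\le1/c$ and

$$c\,s_{xy\cdot W}^{\,2}\ \le\ |\rho_{xy\cdot W}|\ \le\ s_{xy\cdot W}/c\qquad\text{for all }x,y,W. \tag{2}$$

Every $\kappa$-diffuse prior gives $\Theta_\alpha$ probability at least $1-\alpha$.

In particular, the distribution is almost surely faithful to $\mathcal G(\theta)$. No comparable theorem holds for strong faithfulness, which a single weak edge can violate with probability one.

**Example 1 (The exponents are sharp).** A single edge gives $|\rho|$ of order $s$. For the other extreme, take independent standard normal hidden variables $H,H'$ and

$$X_z=g_z(H+H')+\varepsilon_z,\quad X_x=g_x(H+\delta X_z)+\varepsilon_x,\quad X_y=g_y(H'-\delta X_z)+\varepsilon_y.$$

The paths $x\leftrightarrow z\to y$ and $x\leftarrow z\leftrightarrow y$ have weights of order $\delta$. They cancel for *all* gains and noise variances, leaving $\operatorname{Cov}(X_x,X_y)=-g_xg_y\delta^2\sigma_z^2$. So a diffuse prior does not prevent cancellation. The theorem says that no arrangement of cancellations does worse than this one.

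**Example 2 (Both conditions are needed).** With fixed gains, an edge $x\to y$ can cancel a path $x\to z\to y$ for all noise variances. Without condition 2, let a hidden variable be the only parent of $x,y,z$, and let $\omega_z\to0$. Then $\rho_{xy\cdot z}\to0$ while $x\leftrightarrow y$ stays strong.

## 3 From Connections to Dependencies

This section proves Theorem 1. We first exclude a finite list of coincidences, after which the argument is deterministic. The main step shows that whenever part of the best connection cancels, the cancelling paths combine into a path that cannot cancel.

Some notation is needed. For $W\subseteq\mathbf V$, the *cut model* is obtained by deleting all directed edges out of $W$, keeping $\Psi$. Its graph is the *cut graph*. We write $\tilde B$, $\tilde T$ and $\tilde X$ for its coefficients, total effects and variables. Its covariance matrix is $A$, with partial covariances $A_{ab\cdot U}$. By (1),

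$$A_{ab}=\sum_z\omega_z\tilde T_{az}\tilde T_{bz}+Q_{ab},\qquad Q_{ab}=\sum_{u,v}\tilde T_{au}\,g_u\Phi_{uv}g_v\,\tilde T_{bv}. \tag{3}$$

For a path $P$, let $\lambda(P)$ be the product of its edge weights.

### 3.1 One parameter at a time

The first lemma is a standard averaging argument, in the spirit of Wegner (1981).

**Lemma 1.** Let the prior be $\kappa$-diffuse and let $t\le1/9$.

(a) If $f$ is affine in $\omega_v$, then $|f|\ge t\sigma_v^2\,|\partial f/\partial\omega_v|$, except with probability $3\kappa t$.

(b) Let $f$ be a polynomial in the $K$ gains, of degree at most two in each, with coefficients determined by the graph and the other parameters. Let $f_*$ be its term with a specified monomial. Then $|f|\ge t^{3K}|f_*|$, except with probability $6K\kappa t$.

*Proof.* Suppose $\log z$ has density at most $\kappa$, and fix $r\in\mathbb C$. The event $|z-r|<tz$ forces $\operatorname{Re}r/(1+t)<z<\operatorname{Re}r/(1-t)$. Its probability is therefore at most $\kappa\log\frac{1+t}{1-t}\le3\kappa t$.

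For (a), condition on everything except $\omega_v$. Unless its slope is zero, $f$ equals its slope times $\sigma_v^2-r$ for a constant $r$. Take $z=\sigma_v^2$.

For (b), condition on everything except one gain $g$, and write $f=a\prod_j(g-r_j)$ with at most two roots. Except with probability $6\kappa t$, each root satisfies $|g-r_j|\ge tg$, and hence $g+|r_j|\le(3/t)|g-r_j|$. Each term of $f$, as a polynomial in $g$, then has modulus at most

$$|a|\prod_j(g+|r_j|)\le t^{-3}|f|.$$

Keep the term of the required degree and repeat with the next gain. □

We apply the lemma to the following functions, for every $W$:

1. part (a) to $f=\omega_v$;
2. part (a) to $f=A_{ww\cdot U}A_{ab\cdot U}-A_{aw\cdot U}A_{wb\cdot U}$ as a function of $\omega_w$, for $U\subset W$, $w\in W\setminus U$ and distinct $a,b\notin U\cup\{w\}$;
3. part (a) to each $A_{ab}$ as a function of each $\omega_z$;
4. part (b) to each $\tilde T_{az}$ and each $Q_{ab}$, for every square-free monomial.

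In item 2, the node $w$ has no children in the cut graph, so $\omega_w$ enters $A$ only through $A_{ww}$. Thus $f$ is affine with slope $A_{ab\cdot U}$.

The total probability of an exception is at most

$$3\kappa t\,(K+3^KK^3+2^KK^3+4\cdot4^KK^3)\le\alpha .$$

For the rest of this section we assume that there is no exception. All the resulting inequalities keep their form when variables are rescaled, so we also take $\sigma_v=1$ for all $v$. Put $M=t^{-K}$.

**Lemma 2.** All entries of $B$ and $\Psi$, and all $A_{ww}$ with $w\in W$, have modulus at most $M$. For $x,y\notin W$ we have $A_{xy\cdot W}=\Sigma_{xy\cdot W}$.

*Proof.* Item 1 gives $\omega_u\ge t$. Since $1=\sigma_v^2\ge T_{vu}^2\omega_u$, we get $|T_{vu}|\le t^{-1/2}$.

Now $I-B=\sum_{j\ge0}(I-T)^j$. By acyclicity, each entry is a sum of at most $2^K$ signed products of at most $K-1$ entries of $T$. Each row of $I-B$ therefore has absolute sum at most $K2^Kt^{-(K-1)/2}\le t^{-K/2}$. This bounds $B$ and $\Psi=(I-B)\Sigma(I-B)^\top$.

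Next, $X-\tilde X=\tilde T(B-\tilde B)X$ is a linear function of $X_W$. For $w\in W$, this identity is the equation for $X_w$ obtained by hiding $\mathbf V\setminus W$, and $\tilde X_w$ is its error term. The preceding bound, applied to that model on $W$, gives $A_{ww}\le M$. As these equations are triangular, $\tilde X_W$ and $X_W$ span the same space. This proves the last claim. □

### 3.2 Passing through the conditioning set

**Lemma 3.** Let $x=a_0,a_1,\dots,a_k=y$ be distinct nodes, with $a_1,\dots,a_{k-1}\in W$ and $x,y\notin W$. Then

$$|\rho_{xy\cdot W}|\ge t^{3K^3}\prod_{i=1}^k|A_{a_{i-1}a_i}|.$$

*Proof.* The function $f$ in item 2 equals $A_{ww\cdot U}A_{ab\cdot U\cup\{w\}}$, and $0<A_{ww\cdot U}\le M$. Item 2 gives $|A_{ab\cdot U}|\le|f|/t$, and hence $|A_{aw\cdot U}A_{wb\cdot U}|\le(1+M/t)|f|$. Since $t/(2M^2)\ge t^{3K}$,

$$|A_{ab\cdot U\cup\{w\}}|\ge t^{3K}\max\big(|A_{ab\cdot U}|,\ |A_{aw\cdot U}A_{wb\cdot U}|\big). \tag{4}$$

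We claim that for $U\subseteq W$, any sequence of $j+1$ distinct nodes with ends $a,b\notin U$ and interior in $U$ satisfies

$$|A_{ab\cdot U}|\ge t^{3Kj|U|}\times\big(\text{product of }|A|\text{ along the sequence}\big).$$

This is trivial for $U=\emptyset$. Otherwise remove a node $w$ from $U$ and use induction. If $w$ is not in the sequence, use the first term in (4). If it is, use the second term and split the sequence at $w$.

Take $U=W$. Conditional variances are at most one, so $|\rho_{xy\cdot W}|\ge|A_{xy\cdot W}|$ by Lemma 2. □

### 3.3 Which paths can cancel

A *bridge* between $a$ and $b$ is a path in the cut graph of the form $a\leftarrow\cdots\leftarrow u\leftrightarrow v\to\cdots\to b$. Its two directed parts, which may be single nodes, are its *sides*.

In an acyclic graph, a directed path is determined by its node set. So there are at most $2^K$ bridges between $a$ and $b$ on a given node set, and any two of them place some node on opposite sides.

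**Lemma 4.** Let $a\ne b$.

(a) If $P,P'$ are directed paths in the cut graph from a common node $z$ to $a$ and to $b$, then $|A_{ab}|\ge t^{7K}|\lambda(P)\lambda(P')|$.

(b) For every node set $S$, we have $|A_{ab}|\ge t^{4K}\big|\sum_\pi\lambda(\pi)\big|$. The sum is over the bridges between $a$ and $b$ with node set $S$.

*Proof.* By (3) and item 3, $|A_{ab}|\ge t\,|\tilde T_{az}\tilde T_{bz}|$ for all $z$. The polynomial $\tilde T_{az}$ is a sum over directed paths from $z$ to $a$, in which $P$ carries the monomial $\prod_{v\in P\setminus\{z\}}g_v$. Different paths have different monomials, so item 4 gives $|\tilde T_{az}|\ge t^{3K}|\lambda(P)|$. The same holds for $P'$, which proves (a).

Since $\omega_z\le1$, equation (3) also gives $|Q_{ab}|\le(1+K/t)|A_{ab}|\le t^{-2}|A_{ab}|$. Expand $Q_{ab}$ over pairs of directed paths $P,P'$ ending in $a,b$. Such a pair carries the monomial $\prod_{v\in P}g_v\prod_{v\in P'}g_v$. This equals $\prod_{v\in S}g_v$ exactly when the two paths partition $S$. The term of $Q_{ab}$ with that monomial is therefore $\sum_\pi\lambda(\pi)$, and item 4 proves (b). □

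### 3.4 The cheapest route

Fix $x,y,W$, and call the nodes of $W\cup\{x,y\}$ *terminals*. A *route* is a walk from $x$ to $y$ in the cut graph, together with a *leg* for each occurrence of a collider. A leg is a directed path in the cut graph, possibly of length zero, from the collider to a terminal.

Give each edge the cost

$$\operatorname{cost}(e)=-\log\big(t^{K+1}|\lambda_e|\big)\ \ge\ \log(1/t),$$

where the inequality follows from Lemma 2. The cost of a route is the sum over its walk and legs, counted with multiplicity. Every path satisfies $|\lambda(P)|\ge e^{-\operatorname{cost}(P)}$.

**Lemma 5.** A cheapest route, in the cut graph or in any subgraph of it, has the following properties.

(a) Its walk is a path.

(b) Let $u\ne u'$ be colliders or ends of this path. Let $r,r'$ be the costs of their legs (zero for an end), and let $\ell$ be the cost of the section between them. Any edge set of the graph that contains directed paths from $u$ and $u'$ to a common terminal costs at least $r+\ell+r'$.

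(c) The legs are pairwise disjoint, and each meets the path only in its first node. So the route is a tree.

*Proof.* (a) Suppose the walk visits $v$ twice, and delete the stretch between the visits. This lowers the cost, unless $v$ becomes a collider that needs a new leg. In that case the deleted stretch starts with an edge out of $v$. By acyclicity, it follows directed edges to a collider before it returns to $v$. These edges and that collider's leg form a leg for $v$, and at least one edge is saved.

(b) Let $P,P'$ be the two directed paths, and let $z$ be the first node of $P$ that lies on $P'$. Discard the section and the two legs. Insert $u\to\cdots\to z\leftarrow\cdots\leftarrow u'$, and if $z$ is now a collider, use the rest of $P'$ as its leg. This gives a route, also when $z$ is $u$ or $u'$. The inserted edges are distinct, so minimality gives the claim.

(c) Two intersecting legs would contradict (b). Suppose the leg of $u$ meets the path in a node $z\ne u$. Replace the section between $u$ and $z$ by the initial part of that leg, and use the remainder as the leg of $z$ if one is needed. This saves the cost of the section. □

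Now take a cheapest route in the whole cut graph. Let $x=u_0,u_1,\dots,u_k=y$ be its ends and colliders, in order. Let the leg of $u_i$ have cost $r_i$ and end in $a_i$, with $a_0=x$, $a_k=y$ and $r_0=r_k=0$. Let $\ell_i$ be the cost of the section from $u_{i-1}$ to $u_i$. By Lemma 5(c), the $a_i$ are distinct, and $a_1,\dots,a_{k-1}\in W$.

The next lemma is the heart of the proof. Cancellation can double the cost of a section, but it does not increase the cost of the legs.

**Lemma 6.** $|A_{a_{i-1}a_i}|\ge t^{7K}\exp\big(-(r_{i-1}+2\ell_i+r_i)\big)$.

*Proof.* Abbreviate $u_{i-1},u_i$ to $u,u'$, their terminals to $a,b$, and the three costs to $r,\ell,r'$. The section and the two legs form a path $\pi$ from $a$ to $b$, without colliders, of cost $r+\ell+r'$. If $\pi$ has no bidirected edge, Lemma 4(a) applies.

Otherwise $\pi$ is a bridge, with sides $L$ ending in $a$ and $R$ ending in $b$. Its bidirected edge lies in the section, so

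$$\operatorname{cost}(L)\le r+\ell,\qquad\operatorname{cost}(R)\le\ell+r'. \tag{5}$$

Suppose every other bridge $\pi'$ between $a$ and $b$ on the same node set has $|\lambda(\pi')|\le t|\lambda(\pi)|$. Since $2^Kt\le\frac12$, Lemma 4(b) gives $|A_{ab}|\ge\frac12t^{4K}|\lambda(\pi)|$, which suffices.

So assume that some $\pi'$ has $|\lambda(\pi')|>t|\lambda(\pi)|$. It has as many edges as $\pi$, and hence $\operatorname{cost}(\pi')<\operatorname{cost}(\pi)+\log(1/t)$. Its bidirected edge costs at least $\log(1/t)$. Its sides $L'$ and $R'$, ending in $a$ and $b$, therefore satisfy

$$\operatorname{cost}(L')+\operatorname{cost}(R')<r+\ell+r'. \tag{6}$$

Both $u$ and $u'$ lie on $\pi'$. By (6) and Lemma 5(b), they lie on different sides.

Suppose $u\in R'$ and $u'\in L'$. Then $R'$ together with the leg of $u'$ leads both nodes to $b$, and $L'$ together with the leg of $u$ leads both to $a$. By (6), the costs of these two edge sets sum to less than $2(r+\ell+r')$. One of them contradicts Lemma 5(b).

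Hence $u\in L'$ and $u'\in R'$. The legs are cheapest directed paths to a terminal, so $\operatorname{cost}(L')\ge r$ and $\operatorname{cost}(R')\ge r'$. With (6), this gives

$$\operatorname{cost}(L')\le r+\ell,\qquad\operatorname{cost}(R')\le\ell+r'. \tag{7}$$

Since $\pi\ne\pi'$, some node $z$ lies in $L\cap R'$ or in $L'\cap R$. By (5) and (7), $z$ has directed paths to $a$ and $b$ of total cost at most $r+2\ell+r'$. Lemma 4(a) completes the proof. □

*Proof of Theorem 1.* Lemma 2 bounds the weights. Write $s=s_{xy\cdot W}$.

For the lower bound, assume $s>0$ and let $F$ attain it. Take an m-connecting path in $F$, and from each collider a directed path in $F$ that stops at its first node in $W$. These use no edge out of $W$, so they form a route. By Lemma 5, the cheapest route within $F$ uses at most $K-1$ edges, each once. The cost $\Lambda$ of the cheapest route in the whole cut graph therefore satisfies $e^{-\Lambda}\ge t^{K^2}s$.

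Since $\sum_i(r_{i-1}+2\ell_i+r_i)=2\Lambda$, Lemmas 3 and 6 give

$$|\rho_{xy\cdot W}|\ge t^{3K^3+7K^2}e^{-2\Lambda}\ge t^{3K^3+9K^2}s^2\ge c\,s^2 .$$

For the upper bound, let $f$ be the minor of $\Sigma$ with rows $(x,W)$ and columns $(y,W)$. In a causal order, each variable has conditional variance at least $\omega_v\ge t$ given any of its predecessors. So all principal minors are at least $t^K$, and $|\rho_{xy\cdot W}|\le t^{-K}|f|$.

Expand $f$ in the entries of $B$ and $\Psi$. This gives at most $K!\,4^{K^2}\le t^{-K}$ signed monomials, each of degree at most $2K^2$. By the Markov property, a monomial can survive the collection of terms only if its edges m-connect $x$ and $y$ given $W$. Its modulus is then at most $M^{2K^2}s$. Thus $|\rho_{xy\cdot W}|\le t^{-2K^3-2K}s\le s/c$. □

## 4 The Inference Algorithm

We now turn the square law into reliabilities by inverting a confidence region for $\Sigma$. Inversion is a standard device; see Strieder and Drton (2023) for its use in causal models with equal noise variances.

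Let $\hat\Sigma$ be the sample covariance of $n$ independent observations. The distribution of the eigenvalues of $\Sigma^{-1}\hat\Sigma$ does not depend on the true $\Sigma$. Let $r_\alpha=O(n^{-1/2})$ be the $(1-\alpha)$-quantile of their largest distance from $1$.

A *statement* is a subset of $\Theta$, such as "$u$ is an ancestor of $v$" or "the effect of $u$ on $v$ lies in $[0.2,0.3]$".

---
**Algorithm 1** Reliability of causal statements

**In:** data over $\mathbf V$, constant $\kappa$, statement $L$
**Out:** reliability $\operatorname{rel}(L)$

1. For $0<\alpha\le1$, let $R_\alpha$ be the set of positive definite $\Sigma$ for which all eigenvalues of $\Sigma^{-1}\hat\Sigma$ are within $r_{\alpha/2}$ of $1$.
2. Let $C_\alpha=\{\theta\in\Theta_{\alpha/2}:\Sigma(\theta)\in R_\alpha\}$.
3. Return $\operatorname{rel}(L)=\sup\{1-\alpha:C_\alpha\subseteq L\}$, or $0$ if there is no such $\alpha$.

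---

The confidence interval for an effect is the convex hull of its values on $C_\alpha$. Each $C_\alpha$ is semialgebraic, so the interval can in principle be computed by quantifier elimination.

**Theorem 2 (Soundness).** For every $n$ and every $\kappa$-diffuse prior, the probability that any false statement has reliability above $1-\alpha$ is at most $\alpha$. If $L_1,\dots,L_m$ together imply $L$, then $\operatorname{rel}(L)\ge\min_j\operatorname{rel}(L_j)$.

*Proof.* By Theorem 1 and the choice of $r_{\alpha/2}$, the true model lies in $C_\alpha$ with probability at least $1-\alpha$. The sets $C_\alpha$ shrink as $\alpha$ grows, so every statement with reliability above $1-\alpha$ contains $C_\alpha$. Both claims follow. □

A derived statement is thus at least as reliable as its weakest premise, however long the derivation.

In a large data set, one can run the algorithm on $N$ preselected small subsets of variables, each at level $\alpha/N$. Their conclusions, and everything deduced from them, then hold jointly with probability at least $1-\alpha$. This is a guaranteed version of the rule of Claassen and Heskes that keeps the best estimate over all subsets.

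It remains to show that the algorithm draws conclusions. Fix a positive definite $\Sigma_0$. Let $\mathcal F\subseteq\Theta$ be the set of models whose m-separations are exactly the vanishing partial correlations of $\Sigma_0$. These are the models left open by an independence oracle under faithfulness. Fix $\alpha$, and put

$$N_\epsilon=\{\theta\in\Theta_\alpha:\|\Sigma(\theta)-\Sigma_0\|\le\epsilon\}.$$

**Theorem 3 (Completeness).**

(a) If a statement is open in $\Theta$ and holds for all $\theta\in\mathcal F$ with $\Sigma(\theta)=\Sigma_0$, then it holds throughout $N_\epsilon$ for some $\epsilon>0$.

(b) Let $\tau$ be a polynomial in $\theta$, such as a total or direct effect. Suppose there is a function $\varphi$, smooth near $\Sigma_0$, with $\tau(\theta)=\varphi(\Sigma(\theta))$ whenever $\theta\in\mathcal F$ and $\Sigma(\theta)$ is near $\Sigma_0$. Then there is a constant $C$ such that, for all small $\epsilon$,

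$$|\tau(\theta)-\varphi(\Sigma_0)|\le C\sqrt\epsilon\qquad\text{for all }\theta\in N_\epsilon .$$

*Proof.* The acyclic matrices $B$ form a finite union of subspaces, one for each causal order. On each, the weights, strengths and partial correlations are continuous. The weights are bounded on $\Theta_\alpha$, and $\Psi=(I-B)\Sigma(I-B)^\top$. So $N_\epsilon$ is compact for small $\epsilon$, and every open set containing $N_0$ contains some $N_\epsilon$ with $\epsilon>0$. By (2), $N_0\subseteq\mathcal F$. This proves (a).

For (b), put $h(\theta)=\tau(\theta)-\varphi(\Sigma(\theta))$. Since $\varphi$ is locally Lipschitz and $N_0$ is compact, it suffices to prove $|h(\theta)|=O(\sqrt\epsilon)$ for $\theta\in N_\epsilon$ close to a given $\theta^*\in N_0$. We may fix a causal order shared by $\theta$ and $\theta^*$. Work in a coordinate box around $\theta^*$ on which $h$ is smooth and the edges of $\mathcal G^*=\mathcal G(\theta^*)$ have weights bounded away from zero.

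Let $E$ be the set of edges that are compatible with the order but absent from $\mathcal G^*$. For $F\subseteq E$, let $\theta^F$ be $\theta$ with the entries for $E\setminus F$ set to zero. By inclusion–exclusion,

$$h(\theta)=\sum_{F\subseteq E}\Delta_F,\qquad\Delta_F=\sum_{F'\subseteq F}(-1)^{|F\setminus F'|}h(\theta^{F'}).$$

Each $\Delta_F$ is a mixed difference of a smooth function, so $|\Delta_F|=O\big(\prod_{e\in F}|\lambda_e|\big)$.

If $\mathcal G^*\cup F$ has the same m-separations as $\mathcal G^*$, then so does every graph between the two. In that case all $\theta^{F'}$ lie in $\mathcal F$, and $\Delta_F=0$.

Otherwise some $x,y,W$ is m-separated in $\mathcal G^*$ and m-connected in $\mathcal G^*\cup F$. This partial correlation vanishes at $\Sigma_0$, so it is $O(\epsilon)$ at $\theta$. The square law at $\theta$ gives

$$\prod_{e\in F}|\lambda_e|=O(s_{xy\cdot W})=O(\sqrt\epsilon).$$

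Summing over $F$ proves (b). □

For data drawn from $\Sigma_0$, all matrices in $R_\alpha$ lie within $O_P(n^{-1/2})$ of $\Sigma_0$. The theorem therefore covers the three kinds of conclusion drawn from a PAG.

- **Present relations.** Being an ancestor is an open condition. Every causal relation implied by the PAG has reliability tending to one.
- **Absent relations.** With $\varphi=0$, every effect excluded by the PAG is certified to have size $O_P(n^{-1/4})$.
- **Effect sizes.** Every effect with a smooth identification formula, for example a regression coefficient after covariate adjustment, gets an interval of width $O_P(n^{-1/4})$.

Exact independencies are not required. If the true covariance is only within a small distance $\epsilon$ of $\Sigma_0$, the widths are $O_P(\sqrt\epsilon+n^{-1/4})$.

## 5 Evaluation against the Theoretical Optimum

One example limits both the width of valid intervals and the accuracy of any discovery algorithm. It has observed nodes $u,z,x,y$ and three independent hidden confounders, scaled to unit variance:

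$$\begin{aligned}
X_u&=q_zH_z+q_xH_x+q_yH_y+\varepsilon_u, & X_x&=p_xH_x+b_xX_z+\varepsilon_x,\\
X_z&=p_zH_z+\delta d\,X_u+\varepsilon_z, & X_y&=p_yH_y+b_yX_z+\varepsilon_y .
\end{aligned}$$

Gains are absorbed into the coefficients. Let $\mathcal G_1$ be this DAG, and let $\mathcal G_0$ be the DAG without the edge $u\to z$.

Among the observed nodes of $\mathcal G_0$, the only separation is that of $x$ and $y$ given $z$. Adding $u$ to the conditioning set destroys it, which identifies $u$ as a non-ancestor of $z$ (Claassen and Heskes, 2012, §2, rule 2). The graph $\mathcal G_1$ has no separations among its observed nodes, so the two PAGs differ.

**Lemma 7.** Let the parameters other than $\delta$ be random and bounded, with observed noise variances bounded away from zero. Suppose that, given $d$, they have a joint density. Let $P_\delta$ be the resulting marginal law of $n$ observations. For small $|\delta|$,

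$$\operatorname{TV}(P_\delta,P_0)\le C\sqrt n\,\delta^2+\eta(\delta),$$

where $C$ and $\eta$ do not depend on $n$, and $\eta(\delta)\to0$ as $\delta\to0$.

*Proof.* A direct calculation gives

$$\Sigma_{xy\cdot z}=-p_xp_yq_xq_y\,d^2\delta^2/\sigma_z^2.$$

So replacing $\Sigma_{xy}$ by $\Sigma_{xz}\Sigma_{zy}/\Sigma_{zz}$ changes $\Sigma$ by $O(\delta^2)$, within a compact set of positive definite matrices. The Kullback–Leibler divergence for $n$ observations is $O(n\delta^4)$. Pinsker's inequality gives the first term.

The modified matrix is a fixed function of the nine other entries of $\Sigma$. It remains to show that their law converges in total variation as $\delta\to0$. Condition on $d,q_z,q_x,q_y$. The map

$$(\omega_u;\ p_z;\ \omega_z;\ p_x,b_x;\ \omega_x;\ p_y,b_y;\ \omega_y)\ \mapsto\ (\Sigma_{uu};\ \Sigma_{uz};\ \Sigma_{zz};\ \Sigma_{xu},\Sigma_{xz};\ \Sigma_{xx};\ \Sigma_{yu},\Sigma_{yz};\ \Sigma_{yy})$$

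is block triangular, and each block is affine in its own parameters. The block determinants are $1$, $q_z$, $q_x(\Sigma_{zz}-\delta d\Sigma_{uz})$ or $q_y(\Sigma_{zz}-\delta d\Sigma_{uz})$. Almost surely they are nonzero for small $\delta$, so the inverse map and its Jacobian vary continuously with $\delta$.

For a continuous, compactly supported parameter density, the image densities therefore converge pointwise. By Scheffé's lemma they converge in $L^1$. General densities follow by approximation in $L^1$, and dominated convergence removes the conditioning. □

**Theorem 4 (Optimal width).** There is a $1$-diffuse prior $\Pi_0$ on $\mathcal G_0$ with the following property. For each $\beta>0$ there is a $\gamma>0$ such that any intervals $J_n$ for the effect of $u$ on $z$, with coverage at least $1-\alpha$ under every $1$-diffuse prior, satisfy

$$\liminf_{n\to\infty}\ \Pi_0\big(\operatorname{length}(J_n)\ge\gamma n^{-1/4}\big)\ge1-2\alpha-\beta .$$

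*Proof.* Draw independently each $\log g_v$ uniformly from $[0,1]$, each observed $\log\omega_v$ from $[0,2]$, and each base coefficient $b_{vu}$ from $[0.01,0.02]$. Multiply the coefficient of $u\to z$ by $\delta\in[0,1]$, and call the resulting prior $\Pi_\delta$.

Here $\sigma_v^2-\omega_v\le1\le\omega_v$, so the conditional density of $\log\sigma_v^2$ is $\sigma_v^2/(2\omega_v)\le1$. Each $\Pi_\delta$ is therefore $1$-diffuse.

The effect is zero under $\Pi_0$ and at least $\delta/100$ under $\Pi_\delta$. Take $\delta=100\gamma n^{-1/4}$, with $\gamma$ so small that Lemma 7 eventually gives $\operatorname{TV}(P_\delta,P_0)\le\beta$. Under $\Pi_0$, the interval contains $0$ with probability at least $1-\alpha$. It contains a point of size at least $\delta/100$ with probability at least $1-\alpha-\beta$. □

So the rate in Theorem 3 cannot be improved, even by methods that use more than independence constraints. Evans (2020) studies slow rates caused by tangency between models. Zhao (2026) finds an $n^{-1/4}$ regime with a different cause, namely known noise variances.

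We turn to the second question of Claassen and Heskes. A *benchmark* draws a DAG with hidden nodes from a finite list, each with positive probability. It then draws the coefficients uniformly from $[-1,1]$ and the noise variances uniformly from $[1,2]$, all independently.

**Theorem 5 (Optimal accuracy).**

(a) On every benchmark, FCI with threshold $\epsilon_n=n^{-1/2}\log n$ on absolute sample partial correlations returns a wrong PAG with probability at most $n^{-1/4+o(1)}$.

(b) If the list contains $\mathcal G_0$ and $\mathcal G_1$, possibly padded with isolated nodes, then every algorithm returns a wrong PAG with probability $\Omega(n^{-1/4})$.

*Proof.* (a) Fix a DAG and a connected triple $x,y,W$. The minor $f$ of $\Sigma$ with rows $(x,W)$ and columns $(y,W)$ is a nonzero polynomial in the parameters, because almost all parameter values are faithful (Spirtes et al., 2000, Theorem 3.2). Also, $|\rho_{xy\cdot W}|$ is at least a constant times $|f|$.

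Changing one coefficient changes the total effect matrix of the full DAG by a proportional matrix of rank one. Its minors are thus affine in each coefficient. By the Cauchy–Binet formula, $f$ has degree at most two in each parameter.

For $0<q<\frac12$, the integral of $|(z-r_1)(z-r_2)|^{-q}$ over a bounded interval is bounded uniformly in $r_1,r_2\in\mathbb C$, by Cauchy–Schwarz. The same holds with fewer roots. Integrating out one parameter at a time, and passing to the leading coefficient each time, gives $\mathbb E|f|^{-q}<\infty$. Hence

$$\Pr\big(|\rho_{xy\cdot W}|\le2\epsilon_n\big)=O(\epsilon_n^{\,q})\qquad\text{for every }0<q<\tfrac12 .$$

The covariances lie in a compact set of positive definite matrices. By Gaussian concentration, all sample partial correlations are within $\epsilon_n$ of their true values, except with probability $O(1/n)$. Outside these finitely many exceptional events, every test is answered correctly and FCI returns the true PAG.

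(b) Under $\mathcal G_1$, the coefficient $\delta$ of $u\to z$ satisfies $|\delta|\le\gamma n^{-1/4}$ with probability $\gamma n^{-1/4}$. For small $\gamma$ and large $n$, Lemma 7 with $d=1$ gives $\operatorname{TV}(P_\delta,P_0)\le\frac12$ for all such $\delta$. For $\delta\ne0$ the PAGs differ, so the error probabilities of any algorithm under $P_\delta$ and $P_0$ sum to at least $\frac12$. Averaging over the benchmark gives the bound. □

On these benchmarks, no algorithm improves on the error exponent of FCI, not even exact Bayesian inference with the true prior. Gains by factors of size $n^{o(1)}$ remain possible. Since the number of nodes is fixed, the same exponent governs the expected fraction of wrong edge marks.

## 6 Extensions and Future Work

Uncertainty about two parameters per observed variable is enough to make constraint-based inference valid in finite samples, whatever is hidden, while retaining its conclusions in the limit. The guarantee is an average over the prior. Under every diffuse prior, the posterior probability that some accepted statement is false has mean at most $\alpha$. It need not be small given a data set that the prior makes rare, which is the situation stressed by Robins and Wasserman (1999).

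The constant $c$ is far too small for practical use, and Algorithm 1 is not efficient. Some exponential dependence on $K$ is unavoidable. To see this, put $H_0=X_x$ and, for $1\le i\le K-2$,

$$X_i=g_iH_{i-1}+\varepsilon_i,\qquad H_i=H_{i-1}-X_i,\qquad X_y=g_yH_{K-2}+\varepsilon_y,$$

with the $H_i$ hidden and with gains and noise variances uniform on $[\frac12,\frac32]$. All variances stay bounded, and the edge $x\to y$ has weight bounded away from zero. Yet $\rho_{xy}$ contains the factor $\prod_i(1-g_i)=O(2^{-K})$. The useful next step is therefore to find sharp constants for subsets of four or five variables.

Theorem 1 concerns only second moments, so it holds for any independent noise with finite variance. Our proofs do not cover feedback, selection bias, or the discrete data used by Claassen and Heskes. We also leave open which individual effects admit intervals of width $O(n^{-1/2})$.
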